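\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\TLap}{TLap}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Minimax Rates of Learning with Label Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Label differential privacy (DP) protects the labels of a training set and leaves its features public. Zhao, Ma, Shen, Wang and Fan bounded the minimax risk of nonparametric learning under this constraint, for H\"older exponents $\beta\le 1$ and feature densities bounded from below. Their upper and lower bounds for $K$-class classification differ by a power of $\ln K$. We close this gap and remove both restrictions. For every $\beta>0$, we determine the minimax excess risk of classification up to constants that do not depend on the sample size, on $K$, or on the privacy parameters. We do so under their density assumption and also for arbitrary feature distributions on the unit cube. The results cover the local model with any $\epsilon>0$, including fully interactive protocols, and the central model with any $(\epsilon,\delta)$. The main tool is a local polynomial estimator in which every released statistic has small sensitivity, wherever the features lie. The same estimator improves the known regression bounds. In particular, for heavy-tailed labels in the local model with large $\epsilon$, the effective sample size in the privacy term is $Ne^\epsilon$ rather than $N\epsilon^2$.
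\end{abstract}

\section{Introduction}

In many learning problems the analyst already knows the features, and only the labels are confidential. Label differential privacy \cite{chaudhuri,ghazi} restricts the guarantee of differential privacy (DP) \cite{dwork} to the labels. In the local model (label LDP), users randomize their own labels. In the central model (label CDP), a trusted curator randomizes the trained predictor.

Zhao et al.\ \cite{zhao} developed a minimax theory of nonparametric classification and regression in both models. Their results leave three questions open. First, their classification bounds differ by a power of $\ln K$, where $K$ is the number of classes, and the local bound stops improving once $\epsilon$ exceeds one. What is the true dependence on $K$ and $\epsilon$? Second, they assume a feature density that is bounded from below on a regular support. What are the rates without this assumption? Third, their estimators are local averages, which cannot exploit smoothness beyond $\beta=1$. What happens for smoother functions?

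The last two questions are harder together than separately. Higher smoothness calls for local polynomial fitting. When the features are irregularly placed, a least squares fit may depend heavily on one label, which is expensive to privatize. Its bias is also no longer uniformly small, and a uniform bound is what the margin condition needs. Even without privacy, the optimal binary classifier of \cite{audibert} for general feature distributions searches over a net of the H\"older class. The product of $K$ such nets has log-cardinality linear in $K$.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{2}
\begin{tabular}{c|c|c}
\hline
 & Local model & Central model\\
\hline
\multicolumn{3}{c}{Classification}\\
\hline
Lower bound \cite{zhao} & $\big(\frac{1}{N(\epsilon^2\wedge1)}\big)^{\frac{\gamma+1}{s+2}}$ & $N^{-\frac{\gamma+1}{s+2}}+\big(\frac{1}{N\epsilon}\big)^{\frac{\gamma+1}{s+1}}$\\
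Upper bound \cite{zhao} & $\big(\frac{\ln K}{N(\epsilon^2\wedge1)}\big)^{\frac{\gamma+1}{s+2}}$ & $\big(\frac{\ln K}{N}\big)^{\frac{\gamma+1}{s+2}}+\big(\frac{\ln K}{N\epsilon}\big)^{\frac{\gamma+1}{s+1}}$\\
This paper & $N^{-\frac{\gamma+1}{s+2}}+\big(\frac{\ln K}{N\kappa}\big)^{\frac{\gamma+1}{s+2}}+\big(\frac{\ln K}{N\ln(e+\Xi)}\big)^{\frac{\gamma+1}{s+1}}$ & $N^{-\frac{\gamma+1}{s+2}}+\big(\frac{\ln\min\{K,1+\epsilon/\delta\}}{N\epsilon}\big)^{\frac{\gamma+1}{s+1}}$\\
\hline
\multicolumn{3}{c}{Regression (terms added to $N^{-2\beta/(2\beta+d)}$)}\\
\hline
Upper bound \cite{zhao} & $(N\epsilon^2)^{-\frac{2\beta}{2q\beta+d}}$ & $(N\epsilon)^{-\frac{2\beta}{q\beta+d}}$\\
This paper & $(N\kappa)^{-\frac{2\beta}{2q\beta+d}}$ & $(N(\epsilon+\delta))^{-\frac{2\beta}{q\beta+d}}\ \big[+\frac{1}{N(\epsilon+\delta)}\big]$\\
\hline
\end{tabular}
\caption{Excess risk with $N$ samples, dimension $d$, smoothness $\beta$, margin exponent $\gamma$ and $p$ label moments. Here $\kappa=(e^\epsilon-1)^2/e^\epsilon$, $\Xi=\kappa^{s+1}\ln K/N$ and $q=p/(p-1)$. We write $s=d/\beta$ under the strong density assumption and $s=d/\beta+\gamma$ without it; the bracketed term appears only without it. The bounds of \cite{zhao} concern $\beta\le1$, $\delta=0$ and strong density.}\label{tab}
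\end{table}

This paper answers the three questions, with the rates listed in Table \ref{tab}. Our upper and lower bounds match up to constant factors, except for one value of $\beta$ in central regression without the density assumption, where a factor $\ln^2(2N)$ remains.

For the upper bounds, we use the public features to choose a constant number of weighted averages in each cube, with all weights at most $1/m$ in absolute value. They are chosen as a barycentric spanner \cite{awerbuch}. These averages reproduce polynomials stably at all but $O(m)$ sample points of the cube, and the total instability at the remaining points is also $O(m)$. For the lower bounds, we hide one of $K$ classes in each cube. In the local model we then use a bound on the Kullback--Leibler (KL) divergence that is valid for all $\epsilon$ and for any amount of interaction.

Our main conclusions are the following.
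\begin{itemize}
\item \textbf{Number of classes.} The non-private term does not depend on $K$. The factor $\ln K$ in the privacy term is necessary under pure DP in both models. Under approximate central DP it is capped at $\ln(1+\epsilon/\delta)$.
\item \textbf{Large privacy budgets.} In the local model, $\epsilon=\ln\ln K+O(1)$ already gives the non-private classification rate when $N$ is large. Interaction does not improve the rate.
\item \textbf{Feature distribution.} Dropping the density assumption replaces $d$ by $d+\gamma\beta$ in every classification rate. It costs nothing in local regression. In central regression it adds a term $1/(N(\epsilon+\delta))$.
\end{itemize}

\section{Related Work}

\textbf{Label DP.} The closest work is \cite{zhao}, whose problem formulation we follow. Ma et al.\ \cite{ma} study local regression with partly public features. Chua et al.\ \cite{chua} obtain the dependence on $K$ and $\epsilon$ for convex optimization under label LDP, where the cost is polynomial in $K$. Like them, we use the unary encoding of \cite{wang}. In the central model we use the truncated Laplace noise of \cite{geng}.

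\textbf{Minimax analysis for public data.} Audibert and Tsybakov \cite{audibert} found the binary classification rates with and without the strong density assumption. Their lower bound under that assumption requires $\gamma\beta\le d$. Two of our three hard feature distributions are adapted from theirs. The third one extends the lower bound to $\gamma(\beta\wedge1)\le d$. It uses the fact that, as in \cite{zhao}, the density need not be bounded from above.

\textbf{Minimax analysis for private data.} Classification with locally private features is studied in \cite{berrett}, and without the strong density assumption in \cite{csaji}. Auddy et al.\ \cite{auddy} treat binary classification under distributed $(\epsilon,\delta)$-DP, for $\beta\le1$ and strong density, up to logarithmic factors. Regression over Besov classes in that model is studied in \cite{cai}.

When there are no features, classification reduces to finding an approximate mode of a histogram. For histograms, the role of $\ln K$ under LDP is known from \cite{bassily}, and Canonne and Gentle \cite{canonne} determine the error for large $\epsilon$ up to a factor $\ln N$. The quantity $\min\{\ln K,\ln(1/\delta)\}$ is familiar from central histograms \cite{vadhan}. Clipping and three-point hard distributions for private heavy-tailed means appear in \cite{duchi,barber}.

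Our KL bound refines, for large $\epsilon$, the contraction inequalities of \cite{duchi,asoodeh}. It uses the product form of interactive transcripts, as in \cite{rogers,joseph}. Our central testing bound combines packing \cite{hardt} with coupling \cite{acharya}.

\section{Preliminaries}

\subsection{Label DP}

The data are $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ takes values in $\mathcal X\subset\mathbb R^d$. Let $\epsilon>0$ and $\delta\in[0,1]$.

\begin{defi}\label{def:cdp}
(Label CDP) An algorithm $\mathcal A$ is $(\epsilon,\delta)$-label CDP if
$\Pb(\mathcal A(D)\in S)\le e^\epsilon\Pb(\mathcal A(D')\in S)+\delta$
for every event $S$ and all datasets $D,D'$ that differ only in one label.
\end{defi}

\begin{defi}\label{def:ldp}
(Label LDP) A protocol is $\epsilon$-label LDP if the following holds for any fixed features. Given the labels, its transcript $z$ has density $\prod_{i=1}^Ng_i(z,y_i)$ with respect to a measure that does not depend on the labels, and
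$g_i(z,y)\le e^\epsilon g_i(z,y')$ for all $i,z,y,y'$.
The predictor is computed from the features and the transcript.
\end{defi}

Definition \ref{def:ldp} contains the non-interactive mechanisms of \cite{zhao}. It also contains fully interactive protocols, in which a user may be queried many times under a total budget $\epsilon$. In that case $g_i$ is the probability of the replies of user $i$, given the queries addressed to that user.

We write $\mathcal M_\epsilon$ and $\mathcal A_{\epsilon,\delta}$ for the sets of local and central procedures, and put
\begin{equation}
\kappa=\frac{(e^\epsilon-1)^2}{e^\epsilon},\qquad \Gamma_K=\ln\min\{K,1+\epsilon/\delta\},
\end{equation}
with $\epsilon/0=\infty$. Thus $\kappa$ is of order $\epsilon^2$ for $\epsilon\le1$ and of order $e^\epsilon$ for $\epsilon\ge1$.

\subsection{Risk of Classification and Regression}

\emph{1) Classification.} Here $Y\in[K]=\{1,\dots,K\}$ with $K\ge2$. Let $\eta_j(x)=\Pb(Y=j|X=x)$ and $\eta^*=\max_j\eta_j$. The excess misclassification probability of a classifier $\hat y$ is
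\[
R_{cls}-R_{cls}^*=\E\int\big(\eta^*(x)-\eta_{\hat y(x)}(x)\big)\,dP_X(x).
\]
The margin is $\Delta(x)=\min\{\eta^*(x)-\eta_j(x):\eta_j(x)<\eta^*(x)\}$, with $\min\emptyset=\infty$.

\emph{2) Regression.} Here $Y\in\mathbb R$ and $\eta(x)=\E[Y|X=x]$. The excess squared loss of $\hat\eta$ is $R_{reg}-R_{reg}^*=\E\int(\hat\eta-\eta)^2dP_X$.

Let $r=\lceil\beta\rceil-1$. We use the maximum norm on $\mathbb R^d$, and $B(x,\rho)$ denotes its closed ball.

\begin{ass}\label{ass:main}
The constants $\beta,L,C_T,c,\theta>0$ and $\gamma\ge0$ are such that:

(a) Each $\eta_j$ (or $\eta$) extends to a function on $\mathbb R^d$ whose partial derivatives of orders $1,\dots,r$ are bounded by $L$, and whose partial derivatives of order $r$ are $(\beta-r)$-H\"older with constant $L$.

(b) (Classification only) $\Pb(\Delta(X)\le t)\le C_Tt^\gamma$ for all $t>0$.

(c) $X$ has a density that is at least $c$ on $\mathcal X$.

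(d) $\vol(B(x,\rho)\cap\mathcal X)\ge\theta\rho^d$ for all $x\in\mathcal X$ and $\rho\le1$.
\end{ass}

For $\beta\le1$ these are the conditions of \cite{zhao} up to constants, provided that the second largest class probability there is read as the second largest distinct value. Some such reading is needed for $K>2$, since otherwise splitting every class into two equal halves would make the margin condition vacuous.

We study two classes of distributions. The \emph{strong density class} $\mathcal F^{sd}$ is defined by (a)--(d). The \emph{design-free class} $\mathcal F^{df}$ is defined by (a), (b) and $\mathcal X\subset[0,1]^d$, with no other condition on $P_X$.

The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for constants that depend only on $d$, the constants of Assumption \ref{ass:main} and, in regression, the moment order $p$. They never depend on $N,K,\epsilon,\delta$. In the lower bounds, $c$ and $\theta$ are assumed small enough and $C_T$ large enough in terms of $d,\beta,\gamma,L$, so that the classes are not degenerate.

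\section{Classification}\label{sec:cls}

Let $s=d/\beta$ for $\mathcal F^{sd}$ and $s=d/\beta+\gamma$ for $\mathcal F^{df}$. Define
\begin{equation}\label{eq:m}
m_{loc}(\alpha)=\frac1{\alpha^2}+\frac{\ln K}{\alpha\ln(1+\alpha\kappa)},\qquad
m_{cen}(\alpha)=\frac1{\alpha^2}+\frac{\Gamma_K}{\alpha\epsilon}.
\end{equation}
These are the numbers of labels that one cube needs for accuracy $\alpha$. Let $\alpha_{loc}$ and $\alpha_{cen}$ be the positive roots of
\begin{equation}\label{eq:root}
N\alpha^s=m_{loc}(\alpha)\qquad\text{and}\qquad N\alpha^s=m_{cen}(\alpha).
\end{equation}

\begin{prop}\label{prop:roots}
The roots are unique. With $\Xi=\kappa^{s+1}\ln K/N$,
\begin{align}
\alpha_{loc}&\asymp N^{-\frac1{s+2}}+\Big(\frac{\ln K}{N\kappa}\Big)^{\frac1{s+2}}+\Big(\frac{\ln K}{N\ln(e+\Xi)}\Big)^{\frac1{s+1}},\label{eq:aloc}\\
\alpha_{cen}&\asymp N^{-\frac1{s+2}}+\Big(\frac{\Gamma_K}{N\epsilon}\Big)^{\frac1{s+1}}.\label{eq:acen}
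\end{align}
\end{prop}
\begin{proof}
Each summand in \eqref{eq:m} is decreasing, and is at least halved when $\alpha$ is doubled. Let $\alpha_1,\alpha_2$ be the roots obtained by keeping only the first or only the second summand. The root of \eqref{eq:root} is then unique and lies between $\alpha_1\vee\alpha_2$ and $2(\alpha_1\vee\alpha_2)$. This gives \eqref{eq:acen}.

In the local case, $z=\kappa\alpha_2$ solves $z^{s+1}\ln(1+z)=\Xi$. Hence $z\asymp\Xi^{1/(s+2)}$ if $\Xi\le1$, and $z\asymp(\Xi/\ln(e+\Xi))^{1/(s+1)}$ if $\Xi>1$. In each range the stated expression dominates the other up to a constant, which gives \eqref{eq:aloc}.
\end{proof}

\subsection{Local Label DP}

\emph{1) Lower bound.} The first theorem applies to all interactive protocols.

\begin{thm}\label{thm:loclb}
Let $\mathcal F=\mathcal F^{df}$, or let $\mathcal F=\mathcal F^{sd}$ with $\gamma(\beta\wedge1)\le d$. For all $N,K,\epsilon$,
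\[
\inf_{\mathcal M_\epsilon}\sup_{\mathcal F}(R_{cls}-R_{cls}^*)\gtrsim(\alpha_{loc}\wedge1)^{\gamma+1}.
\]
\end{thm}
\begin{proof}
(Outline) In each of many small cubes, one unknown class is more likely than the others by $\alpha$. Identifying it takes about $\ln K$ nats, and each user in the cube reveals at most $2\alpha\ln(1+\alpha\kappa)$. The full proof is in Appendices \ref{app:test} and \ref{app:lb}.
\end{proof}

\emph{2) Upper bound.} We first define weights that depend only on the features, a side length $h\in(0,1]$ and an integer $m\ge1$.

Partition $\mathbb R^d$ into half-open grid cubes $B_l$ of side $h$. Let $B_l^+$ be the concentric cube of side $3h$, and let $I_l=\{i:X_i\in B_l^+\}$. Let $\phi(x)\in\mathbb R^J$ be the vector of all monomials of degree at most $r$, including the constant one. Define
\[
U_l=\{u\in\mathbb R^{I_l}:\norm u_\infty\le1/m,\ \norm u_1\le1\},\qquad
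E_l=\operatorname{span}\{\phi(X_i):i\in I_l\}.
\]
Choose $u^{lk}\in U_l$, $k=1,\dots,\dim E_l$, so that the vectors
\[
v_{lk}=\sum_{i\in I_l}u^{lk}_i\phi(X_i)
\]
span a parallelepiped of maximal volume in $E_l$, breaking ties lexicographically. These vectors form a basis of $E_l$. Let $\lambda_{lk}(x)$ be the coordinates, in this basis, of the orthogonal projection of $\phi(x)$ onto $E_l$. Each $\lambda_{lk}$ is a polynomial of degree at most $r$. For $x\in B_l$ put
\[
\Lambda(x)=\max_k|\lambda_{lk}(x)|\ \text{ if }\phi(x)\in E_l,\qquad\Lambda(x)=\infty\ \text{ otherwise}.
\]

Next, let $b=1/(e^\epsilon+1)$ and $a=1/2-b$. User $i$ sends $K$ independent bits $Q_i(j)$, where \cite{wang}
\begin{equation}\label{eq:oue}
\Pb(Q_i(j)=1|Y_i)=b+a\one(Y_i=j).
\end{equation}
The analyst sets $Z_i(j)=(Q_i(j)-b)/a$ and $S_{lkj}=\sum_{i\in I_l}u^{lk}_iZ_i(j)$. For $x\in B_l$ the prediction is
\begin{equation}\label{eq:classifier}
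\hat\eta_j(x)=\sum_k\lambda_{lk}(x)S_{lkj},\qquad\hat y(x)=\arg\max_j\hat\eta_j(x).
\end{equation}
We take $\alpha=\alpha_{loc}$, $m=\lceil m_{loc}(\alpha)\rceil$ and $h=H\alpha^{1/\beta}$. Here $H=1$ for $\mathcal F^{df}$, and $H\ge1$ is a large constant for $\mathcal F^{sd}$. If this gives $h>1$, we output a constant classifier.

\begin{thm}\label{thm:locub}
This non-interactive procedure is $\epsilon$-label LDP. For all $\beta>0$, $\gamma\ge0$ and $\mathcal F\in\{\mathcal F^{sd},\mathcal F^{df}\}$,
\[
\sup_{\mathcal F}(R_{cls}-R_{cls}^*)\lesssim(\alpha_{loc}\wedge1)^{\gamma+1}.
\]
\end{thm}
\begin{proof}
(Outline) The error of $\hat\eta_j(x)$ is of order $\alpha\Lambda(x)$, simultaneously for all $j$. Where $\Lambda$ is bounded, the margin condition gives risk $\alpha^{\gamma+1}$. Under strong density, $\Lambda$ is bounded on all of $\mathcal X$ with high probability. In general, maximality of the volume shows that the other points cost $O(\alpha m/N)$ per cube. The full proof is in Appendices \ref{app:weights} and \ref{app:ub}.
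\end{proof}

\begin{rmk}
1) \textbf{Comparison with \cite{zhao}.} For $\epsilon\le1$ the minimax rate is $1\wedge(\ln K/(N\epsilon^2))^{(\gamma+1)/(s+2)}$. In this range it is the lower bound of \cite{zhao} that is loose. If $\kappa\ge\ln K$ and $N\ge(\ln K)^{s+2}$, the rate is $N^{-(\gamma+1)/(s+2)}$, and it is their upper bound that is loose.

2) \textbf{The range of $\gamma$ cannot be enlarged.} Suppose that (a)--(d) hold and $\Delta(x)=t\le1$ at some $x\in\mathcal X$, attained by class $j$. Then $0<\eta^*-\eta_j\le2t$ within a distance of order $t^{1/(\beta\wedge1)}$ from $x$. Hence $t^{d/(\beta\wedge1)}\lesssim t^\gamma$. If $\gamma(\beta\wedge1)>d$, this forces $t\gtrsim1$. Then (b) holds with every exponent, and Theorem \ref{thm:locub} gives a risk below every power of $\alpha_{loc}$.
\end{rmk}

\subsection{Central Label DP}

\emph{1) Lower bound.} The same hard distributions apply in the central model.

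\begin{thm}\label{thm:cenlb}
For $\mathcal F$ as in Theorem \ref{thm:loclb} and all $N,K,\epsilon,\delta$,
\[
\inf_{\mathcal A_{\epsilon,\delta}}\sup_{\mathcal F}(R_{cls}-R_{cls}^*)\gtrsim(\alpha_{cen}\wedge1)^{\gamma+1}.
\]
\end{thm}
\begin{proof}
(Outline) The hidden class of a cube can be erased by changing a fraction $\alpha$ of its labels. By group privacy, it cannot be found unless this amounts to about $\Gamma_K/\epsilon$ labels. See Appendices \ref{app:test} and \ref{app:lb}.
\end{proof}

\emph{2) Upper bound.} Following \cite{geng}, let $\TLap(\varsigma,\epsilon',\delta')$ be the distribution with density proportional to $e^{-\epsilon'|w|/\varsigma}$ on $[-A,A]$, where
\begin{equation}\label{eq:A}
A=\frac{\varsigma}{\epsilon'}\ln\Big(1+\frac{e^{\epsilon'}-1}{2\delta'}\Big).
\end{equation}
For $\delta'=0$ this is the Laplace distribution. Put $J_0=2\cdot3^dJ$. We use the classifier \eqref{eq:classifier} with $\alpha=\alpha_{cen}$, $m=\lceil m_{cen}(\alpha)\rceil$, $h=H\alpha^{1/\beta}$ and
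\begin{equation}\label{eq:Scen}
S_{lkj}=\sum_{i\in I_l}u_i^{lk}\one(Y_i=j)+W_{lkj},\qquad W_{lkj}\overset{iid}\sim\TLap\Big(\frac1m,\frac\epsilon{J_0},\frac\delta{J_0}\Big).
\end{equation}

\begin{thm}\label{thm:cenub}
This procedure is $(\epsilon,\delta)$-label CDP. For all $\beta>0$, $\gamma\ge0$ and $\mathcal F\in\{\mathcal F^{sd},\mathcal F^{df}\}$,
\[
\sup_{\mathcal F}(R_{cls}-R_{cls}^*)\lesssim(\alpha_{cen}\wedge1)^{\gamma+1}.
\]
\end{thm}

The proof is in Appendix \ref{app:ub}. In the setting of \cite{zhao}, Theorems \ref{thm:cenlb} and \ref{thm:cenub} give the rate
\[
N^{-\frac{\beta(\gamma+1)}{2\beta+d}}+\Big(\frac{\ln K}{N\epsilon}\Big)^{\frac{\beta(\gamma+1)}{\beta+d}},
\]
capped at one. The first term improves their upper bound, and the second improves their lower bound.

\section{Regression}\label{sec:reg}

We treat bounded and heavy-tailed labels together.

\begin{ass}\label{ass:tail}
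Either $\E[|Y|^p|X=x]\le1$ for all $x$, where $2\le p<\infty$, or $p=\infty$ and $|Y|\le1$.
\end{ass}

Other moment bounds reduce to this one by rescaling. In this section, Assumption \ref{ass:tail} replaces (b) in the definitions of $\mathcal F^{sd}$ and $\mathcal F^{df}$, and $s=d/\beta$ for both classes. Let $q=p/(p-1)$, with $q=1$ for $p=\infty$.

\subsection{Local Label DP}

\begin{thm}\label{thm:regloc}
For all $\beta>0$, all $\epsilon>0$ and $\mathcal F\in\{\mathcal F^{sd},\mathcal F^{df}\}$,
\[
\inf_{\mathcal M_\epsilon}\sup_{\mathcal F}(R_{reg}-R_{reg}^*)\asymp1\wedge\Big[N^{-\frac{2\beta}{2\beta+d}}+(N\kappa)^{-\frac{2\beta}{2q\beta+d}}\Big].
\]
A non-interactive protocol attains this rate.
\end{thm}

For $p<\infty$ and fixed $\epsilon$, the second term dominates as $N$ grows. In this term, the upper bound of \cite{zhao} has $\epsilon^2$ in place of $\kappa$, and their lower bound is stated for small $\epsilon$. The improvement comes from rounding each label to a signed power of two and applying \eqref{eq:oue}, instead of adding Laplace noise.

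\subsection{Central Label DP}

\begin{thm}\label{thm:regcen}
Let $\Phi=N^{-\frac{2\beta}{2\beta+d}}+(N(\epsilon+\delta))^{-\frac{2\beta}{q\beta+d}}$. For all $\beta>0$,
\[
\inf_{\mathcal A_{\epsilon,\delta}}\sup_{\mathcal F^{sd}}(R_{reg}-R_{reg}^*)\asymp1\wedge\Phi,
\]
and
\[
1\wedge\Big[\Phi+\frac1{N(\epsilon+\delta)}\Big]\lesssim\inf_{\mathcal A_{\epsilon,\delta}}\sup_{\mathcal F^{df}}(R_{reg}-R_{reg}^*)\lesssim1\wedge\Big[\Phi+\frac{L_N}{N(\epsilon+\delta)}\Big].
\]
Here $L_N=\ln^2(2N)$ if $(2-q)\beta=d$, and $L_N=1$ otherwise.
\end{thm}

Thus the density assumption changes the exponent of the privacy term exactly when $(2-q)\beta>d$. Theorems \ref{thm:regloc} and \ref{thm:regcen} are proved in Appendix \ref{app:reg}.

\section{Comparison with Central DP on Both Features and Labels}

Zhao et al.\ obtained the same upper bound whether or not the features are protected. The gap in $\ln K$ left room for a difference between the two problems when $K$ is large. The next result rules this out for $\beta\le1$, with or without the density assumption.

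\begin{thm}
For $\beta\le1$, the bounds of Theorems \ref{thm:cenlb} and \ref{thm:cenub} also hold for the minimax risk under $(\epsilon,\delta)$-DP with respect to replacing a whole sample $(X_i,Y_i)$.
\end{thm}
\begin{proof}
The lower bound holds because the constraint is stronger. For the upper bound, let $n_{lj}=\sum_{i\in I_l}\one(Y_i=j)$. On every cube $B_l$, predict $\arg\max_j(n_{lj}+mW_{l1j})$. Here $J=1$, and replacing a sample changes at most $2\cdot3^d=J_0$ counts, each by one. The privacy argument of Appendix \ref{app:ub} therefore applies.

If $I_l\ne\emptyset$, the weights $u_i=1/(|I_l|\vee m)$ maximize the volume. With these weights the rule is \eqref{eq:classifier}, with the noise in \eqref{eq:Scen} multiplied by $m/(|I_l|\vee m)\le1$. If $I_l=\emptyset$, then $\Lambda=\infty$ on $B_l$, and the risk analysis allows any prediction there. So the risk bound of Appendix \ref{app:ub} applies as well.
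\end{proof}

\section{Conclusion}

The minimax classification risk under label DP is determined by the single equation $N\alpha^s=m(\alpha)$. The privacy model and the number of classes enter only through $m$, and the smoothness and the feature distribution enter only through $s$. Our procedures are tuned with the parameters of the class, and we have not addressed adaptation to them. We also leave open the logarithmic gap in the critical case of Theorem \ref{thm:regcen}, and the comparison with full central DP for $\beta>1$.

\appendices

\section{Two Lemmas on Private Testing}\label{app:test}

\begin{lem}\label{lem:kl}
Fix the features and an $\epsilon$-label LDP protocol. Let $P$ and $P'$ be the laws of the transcript when the labels are independent with laws $\nu_i$ and $\nu_i'$, respectively. Let $\tau_i$ be the total variation distance between $\nu_i$ and $\nu_i'$. Then
\[
D_{KL}(P\|P')\le\sum_{i=1}^N2\tau_i\ln(1+\kappa\tau_i).
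\]
\end{lem}
\begin{proof}
Let $G_i=\int g_i(\cdot,y)\,d\nu_i(y)$, and define $G_i'$ from $\nu_i'$ in the same way. The densities of $P$ and $P'$ are $\prod_iG_i$ and $\prod_iG_i'$, and they vanish on the same set. Let $P^{(i)}$ be the transcript law when only $\nu_i$ is replaced by $\nu_i'$. Then $dP/dP^{(i)}=G_i/G_i'$, so
\[
D_{KL}(P\|P')=\sum_i\E_P\ln\frac{G_i}{G_i'}=\sum_iD_{KL}(P\|P^{(i)}).
\]

Fix $i$ with $\tau_i>0$. Write $\nu_i-\nu_i'=\tau_i(\nu_+-\nu_-)$ with probability measures $\nu_\pm$, and let $G_\pm=\int g_i(\cdot,y)\,d\nu_\pm(y)$. Each of $G_i,G_i',G_+,G_-$ lies between $\inf_yg_i$ and $e^\epsilon\inf_yg_i$. Since $G_i-G_i'=\tau_i(G_+-G_-)$,
\[
|\ln(G_i/G_i')|\le\ln(1+\tau_i(e^\epsilon-1)).
\]
The functions $G_\pm\prod_{i'\ne i}G_{i'}$ are probability densities whose ratio is at most $e^\epsilon$. Their $L^1$ distance is therefore at most $2(1-e^{-\epsilon})$. Bounding the divergence by its symmetrized version gives
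\[
D_{KL}(P\|P^{(i)})\le\int\ln\frac{G_i}{G_i'}\,(dP-dP^{(i)})\le2\tau_i(1-e^{-\epsilon})\ln(1+\tau_i(e^\epsilon-1)).
\]
Finally, $t\ln(1+x)\le\ln(1+tx)$ for $t\in[0,1]$, and $(1-e^{-\epsilon})(e^\epsilon-1)=\kappa$.
\end{proof}

\begin{lem}\label{lem:test}
Let $K_0\ge2$, and let $P_0,P_1,\dots,P_{K_0}$ be laws of $(X,Y)$ with a common marginal $P_X$. Suppose that their conditional label laws agree outside a set of $P_X$-measure $w$. Suppose also that $P_j(\cdot|x)$ is within total variation $\tau$ of $P_0(\cdot|x)$ for all $j$ and $x$.

Let $V$ be uniform on $[K_0]$, and draw $N$ samples from $P_V$. Let $\hat V$ be a randomized function of the features and of the output of a procedure. Then $\Pb(\hat V\ne V)\ge1/10$ in each of the following cases:

(i) the procedure is arbitrary and $Nw\sup_{j,x}\chi^2(P_j(\cdot|x)\|P_0(\cdot|x))\le\frac13\ln K_0$;

(ii) it is $\epsilon$-label LDP and $2Nw\tau\ln(1+\kappa\tau)\le\frac13\ln K_0$;

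(iii) it is $(\epsilon,\delta)$-label CDP and $Nw\tau\le\Gamma_{K_0}/(80\epsilon)$.
\end{lem}
\begin{proof}
Consider (i) and (ii). The joint law of the features and the output under $P_j$ has KL divergence at most $\frac13\ln K_0$ from the same law under $P_0$. In case (i) this follows from $D_{KL}\le\chi^2$. In case (ii) it follows by averaging Lemma \ref{lem:kl} over the features. Hence $I(V;\hat V)\le\frac13\ln K_0$. If the error probability were below $1/10$, Fano's inequality would give $I(V;\hat V)\ge0.9\ln K_0-0.33>0.4\ln K_0$, a contradiction.

Consider (iii). Couple datasets $D_j\sim P_j^N$ and $D_0\sim P_0^N$ so that they have equal features and differ in at most $Nw\tau$ labels in expectation. Put $k=\Gamma_{K_0}/(4\epsilon)$. By Markov's inequality, they differ in more than $k$ labels with probability at most $1/20$. If they differ in at most $k$ labels, iterating Definition \ref{def:cdp} gives
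\[
\Pb(\hat V=j|D_j)\le e^{k\epsilon}\Pb(\hat V=j|D_0)+\delta\frac{e^{k\epsilon}-1}{e^\epsilon-1}\le K_0^{1/4}\Pb(\hat V=j|D_0)+\frac14.
\]
The last step uses $e^{k\epsilon}\le(1+\epsilon/\delta)^{1/4}\le1+\epsilon/(4\delta)$ when $\delta>0$. Averaging over the coupling and over $j$ yields
$\Pb(\hat V=V)\le\frac1{20}+K_0^{-3/4}+\frac14<0.9$.
\end{proof}

\section{Proof of Theorems \ref{thm:loclb} and \ref{thm:cenlb}}\label{app:lb}

Let $m(\cdot)$ and $\alpha_*$ be the function \eqref{eq:m} and the root \eqref{eq:root} for the model under consideration. Put $\alpha=c_2(\alpha_*\wedge1)$, where $c_2$ is a small constant chosen last.

\textbf{Label distributions.} Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. Let $G=\lfloor(c_1/\alpha)^{1/\beta}\rfloor$ and $h=1/G$. For small $c_2$ we have $G\ge2$, $\alpha\le c_1h^\beta$ and $h\asymp\alpha^{1/\beta}$.

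Divide $[0,1]^d$ into $G^d$ cubes of side $h$ with centers $x_l$. Let $\psi_l(x)=\psi((x-x_l)/h)$, and call $A_l=B(x_l,h/4)$ the core of cube $l$. If $|z_l|\le1$, the derivatives of order $k\le r+1$ of $\alpha\sum_lz_l\psi_l$ are bounded by $Cc_1h^{\beta-k}$. We can therefore fix $c_1$ so that every such sum satisfies (a) with constant $L/2$.

Let $K_0\in\{2,K\}$. Let $e_j$ be the unit vectors of $\mathbb R^K$, and let $\bar e$ be the average of $e_1,\dots,e_{K_0}$. For independent $V_1,\dots,V_M$, uniform on $[K_0]$, define
\begin{equation}\label{eq:family}
(\eta_1,\dots,\eta_K)(x)=\bar e+\sigma(x)(e_1-\bar e)+\alpha\sum_{l=1}^M\psi_l(x)(e_{V_l}-\bar e).
\end{equation}
We will choose $\sigma$, $M$ and $P_X$ so that all these distributions lie in $\mathcal F$ and the following properties hold.

(P1) For $l\le M$, class $V_l$ is the unique best class on $A_l$, with margin at least $\alpha/2$.

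(P2) $\mu:=\sum_{l\le M}P_X(A_l)\ge\alpha^\gamma$.

(P3) $P_X(\psi_l>0)\lesssim\alpha^s$ for $l\le M$.

In the first two designs, $\sigma=0$. The mass $\mu$ is spread uniformly over the first $M$ cores, and the mass $1-\mu$ over the other cores. Then $\Delta=\alpha$ on the first $M$ cores and $\Delta\ge1/2$ on the others. So (P1) holds, and (b) holds as soon as $\mu\lesssim\alpha^\gamma$.

\textbf{Design I: $\mathcal F^{df}$.} Take $M=\lfloor G^d/2\rfloor$ and $\mu=\alpha^\gamma$. Then $\mu/M\lesssim\alpha^{\gamma+d/\beta}$, which is (P3).

\textbf{Design II: $\mathcal F^{sd}$ with $\gamma\le d/\beta$.} Take $M=\lceil\alpha^\gamma G^d\rceil$ and $\mu=M/G^d$. Then $\alpha^\gamma\le\mu\le\alpha^\gamma+h^d\lesssim\alpha^\gamma$. Each core has mass $h^d$ and density $2^d$, which gives (P3) and (c).

The support is a product set, so it suffices to check (d) for $d=1$. If $\rho\le8h$, the ball contains a part of its own core of length at least $\rho\wedge(h/2)\ge\rho/16$. If $8h<\rho\le1$, it contains at least $\rho/(2h)$ whole cores, of total length at least $\rho/4$.

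\textbf{Design III: $\mathcal F^{sd}$ with $d/\beta<\gamma\le d$.} Here $\beta>1$. Let $L'=\min\{L/2,1/4\}$, and let $\sigma(x)$ be $L'$ times the average of the coordinates of $x$. Take $M=1$, and redefine
\[
\psi_1(x)=\psi(x/h),\qquad A_1=\{x\in[0,1]^d:\sigma(x)\le\alpha/2\}.
\]
Let $A'=\{x\in[0,1]^d:\sigma(x)\ge2\alpha\}$. Spread the mass $\mu=\alpha^\gamma$ uniformly on $A_1$, and the rest uniformly on $A'$. Condition (a) holds because $\sigma$ is linear and $r\ge1$.

The set $A_1$ is a simplex of diameter $\ell=d\alpha/(2L')$ and volume $\ell^d/d!$. For small $c_2$ we have $4\ell\le h$, because $\beta>1$. We also have $\mu\le1/2$ and $A'\supset[1/2,1]^d$. Thus $\psi_1=1$ on $A_1$, which gives (P1). The density is of order $\alpha^{\gamma-d}\ge1$ on $A_1$ and lies in $[1/2,2^d]$ on $A'$. This gives (c), and also $P_X(\psi_1>0)\lesssim\alpha^\gamma+h^d\lesssim\alpha^{d/\beta}$.

On $A'$, class $1$ is best with margin at least $\sigma-\alpha\ge\sigma/2$. For $t\le1$ it follows that
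\[
\Pb(\Delta(X)\le t)\le\one(t\ge\alpha/2)(\alpha^\gamma+Ct^d)\lesssim t^\gamma,
\]
which is (b).

It remains to check (d). For $x\in A'$, convexity gives $x+\rho(A'-x)\subset A'\cap B(x,\rho)$, and this set has volume at least $(\rho/2)^d$. For $x\in A_1$ and $\rho\le8\ell$, shrinking $A_1$ towards $x$ by the factor $\rho/(8\ell)$ gives volume $(\rho/8)^d/d!$. For $x\in A_1$ and $\rho>8\ell$, the ball contains the ball of radius $\rho/2$ around the point $(4\ell,0,\dots,0)\in A'$, and the first case applies.

\textbf{Reduction to testing.} Let $X_l'$ be an independent uniform point of $A_l$, and put $\hat V_l=\hat y(X_l')$. By (P1), the excess risk averaged over $V_1,\dots,V_M$ is at least
\begin{equation}\label{eq:reduction}
\frac\alpha2\sum_{l=1}^MP_X(A_l)\,\Pb(\hat V_l\ne V_l).
\end{equation}
Fix $l$ and condition on the other $V_{l'}$. Apply Lemma \ref{lem:test}, with $P_0$ obtained by deleting the $l$-th summand from \eqref{eq:family}. We may take $\tau=\alpha$. If $K_0=2$, both classes have probability at least $3/8$ under $P_0$ on $\{\psi_l>0\}$, so the $\chi^2$ divergence is at most $2\alpha^2$. By (P3),
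\[
Nw\le CN\alpha^s\le Cc_2^sN\alpha_*^s=Cc_2^sm(\alpha_*)\le Cc_2^sm(\alpha).
\]
One of the two summands of $m(\alpha)$ is at least $m(\alpha)/2$. If it is the first, take $K_0=2$ and use case (i). Otherwise take $K_0=K$ and use case (ii) or (iii). For small $c_2$ the condition of that case holds. By (P2), the quantity \eqref{eq:reduction} is then at least $\alpha^{\gamma+1}/20$. \hfill$\square$

\section{Properties of the Weights}\label{app:weights}

\begin{lem}\label{lem:spanner}
The following statements hold for any features.

(i) For all $l$ and $k$, $\ \sum_{i\in I_l}|\lambda_{lk}(X_i)|\,\one(|\lambda_{lk}(X_i)|>1)\le m$.

(ii) If $g$ satisfies Assumption \ref{ass:main}(a), $x\in B_l$ and $\Lambda(x)<\infty$, then
\[
\Big|g(x)-\sum_k\lambda_{lk}(x)\sum_{i\in I_l}u_i^{lk}g(X_i)\Big|\lesssim\Lambda(x)h^\beta.
\]
\end{lem}
\begin{proof}
(i) Replacing $u^{lk}$ by any $u\in U_l$ multiplies the volume by $|\sum_iu_i\lambda_{lk}(X_i)|$. By maximality, this factor is at most one. Take $u_i=\sign(\lambda_{lk}(X_i))/m$ on a set of at most $m$ indices, and $u_i=0$ elsewhere. We find that any $m$ or fewer of the numbers $|\lambda_{lk}(X_i)|$ have sum at most $m$. Hence fewer than $m$ of them exceed one, and the sum of those is at most $m$.

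(ii) We have $\phi(x)=\sum_k\lambda_{lk}(x)v_{lk}$, so the difference vanishes for polynomials of degree at most $r$. On $B_l^+$, the function $g$ is within $Ch^\beta$ of its Taylor polynomial at $x$. The claim follows from $\norm{u^{lk}}_1\le1$ and $\dim E_l\le J$.
\end{proof}

The next lemma passes from the sample to $P_X$. Write $\ell_N=\ln(2N)$. In regression, read $\gamma=0$.

\begin{lem}\label{lem:out}
For each distribution in $\mathcal F^{sd}$ or $\mathcal F^{df}$, there is an event $\mathcal E$, determined by the features, with $\Pb(\mathcal E^c)\le N^{-(\gamma+1)}$. On $\mathcal E$ the following statements hold for all $h\le1$ and all $m$.

(i) For $\mathcal F^{df}$ and every $\tau\in(0,1]$,
\[
\int\min\{1,\tau\Lambda\}\one(\Lambda>1)\,dP_X\lesssim\frac{\tau m+\ell_N}{Nh^d}.
\]

(ii) For $\mathcal F^{sd}$, there are constants $C_1$ and $\Lambda_0$ such that $\Lambda\le\Lambda_0$ on $\mathcal X$ whenever $Nh^d\ge C_1(m+\ell_N)$.
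\end{lem}
\begin{proof}
Let $P_N$ be the empirical law of the features. We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl} together with Sauer's lemma. For a class of sets of VC dimension $v$, with probability at least $1-\delta_0$, every set $F$ in the class satisfies
\[
P_X(F)-P_N(F)\le2\sqrt{P_X(F)\,\frac{v\ln(2N+1)+\ln(4/\delta_0)}N}.
\]
Apply this to the sets $\{x\in B:|g(x)|>t\}$, where $B$ is an axis-parallel cube, $g$ is a polynomial of degree at most $r$, and $t\ge0$. Their VC dimension is bounded in terms of $d$ and $r$. With $\delta_0=N^{-(\gamma+1)}$ we obtain an event $\mathcal E$ on which all these sets satisfy
\begin{equation}\label{eq:vc}
P_X(F)\le2P_N(F)+C\ell_N/N.
\end{equation}

(i) For $g=\lambda_{lk}$, write
\[
\min\{1,\tau|g|\}\one(|g|>1)=\tau\int_0^{1/\tau}\one(|g|>t\vee1)\,dt.
\]
By \eqref{eq:vc} and Lemma \ref{lem:spanner}(i), the $P_X$-integral of this function over $B_l^+$ is at most $(2\tau m+C\ell_N)/N$.

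The set $\{x\in B_l:\Lambda(x)=\infty\}$ is covered by the sets $\{x\in B_l^+:|\langle z,\phi(x)\rangle|>0\}$, where $z$ runs through a basis of $E_l^\perp$. These sets contain no sample points, so each has measure at most $C\ell_N/N$. Now sum over $k$, over $z$, and over the at most $(2/h)^d$ cubes that meet $[0,1]^d$.

(ii) We claim that there is a constant $\Lambda_0$ with the following property. If $B$ is a cube, $g$ has degree at most $r$ and $\sup_B|g|\ge\Lambda_0$, then
\begin{equation}\label{eq:sublevel}
\vol\{x\in B:|g(x)|\le1\}\le\tfrac12\theta3^{-d}\vol(B).
\end{equation}
By scaling, it suffices to treat the unit cube. If the claim failed, we could normalize a sequence of counterexamples to have supremum one and pass to a convergent subsequence. The limit would be a nonzero polynomial that vanishes on a set of positive volume, which is impossible.

Let $B_l$ meet $\mathcal X$, and suppose that $\sup_{B_l^+}|g|\ge\Lambda_0$. By (d), $\vol(B_l^+\cap\mathcal X)\ge\theta h^d$. By (c) and \eqref{eq:sublevel}, the set $\{x\in B_l^+:|g(x)|>1\}$ has probability at least $c\theta h^d/2$. If $C_1$ is large, \eqref{eq:vc} shows that this set contains more than $m$ sample points.

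By Lemma \ref{lem:spanner}(i), $g$ cannot be one of the $\lambda_{lk}$. So $|\lambda_{lk}|<\Lambda_0$ on $B_l^+$. Nor can $g$ be $\langle z,\phi\rangle$ with $z\in E_l^\perp$. Since $z$ can be scaled freely, this forces $E_l=\mathbb R^J$. Hence $\Lambda\le\Lambda_0$ on $B_l$.
\end{proof}

\section{Proof of Theorems \ref{thm:locub} and \ref{thm:cenub}}\label{app:ub}

\textbf{Privacy guarantee.} In \eqref{eq:oue}, changing the label changes the laws of two bits. The likelihood ratio is at most $\frac{1/2}{b}\cdot\frac{1-b}{1/2}=e^\epsilon$.

For the central model, let $W\sim\TLap(\varsigma,\epsilon',\delta')$ with $\delta'\le1/2$, so that $A\ge\varsigma$. Consider two shifts of $W$ at distance at most $\varsigma$. Their density ratio is at most $e^{\epsilon'}$ on their common support. The mass of either one outside the common support is at most
\[
\Pb(W>A-\varsigma)=\frac{e^{\epsilon'}-1}{2(e^{\epsilon'A/\varsigma}-1)}=\delta'.
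\]
So adding $W$ to a statistic of sensitivity $\varsigma$ is $(\epsilon',\delta')$-DP, as shown in \cite{geng}. The weights do not depend on the labels, and each feature lies in $3^d$ of the cubes $B_l^+$. Changing one label therefore changes at most $J_0$ of the sums in \eqref{eq:Scen}, each by at most $1/m$. Basic composition gives $(\epsilon,\delta)$-label CDP.

We also record two bounds on the noise:
\begin{equation}\label{eq:tlap}
\Pb(|W|>z\varsigma/\epsilon')\le e^{-z},\qquad|W|\le\varsigma+\frac\varsigma{\epsilon'}\ln\Big(1+\frac{\epsilon'}{\delta'}\Big).
\end{equation}
The second follows from \eqref{eq:A} and $e^{\epsilon'}-1\le\epsilon'e^{\epsilon'}$.

\textbf{Analysis of noise.} If $h>1$, then $\alpha\gtrsim1$ and the risk bound is trivial. We assume from now on that $h\le1$, so that $\alpha\le1$.

\begin{lem}\label{lem:noise}
Let $\xi_{lk}=\max_j|S_{lkj}-\sum_iu_i^{lk}\eta_j(X_i)|$. In both models, for all $t\ge0$,
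\[
\Pb(\xi_{lk}\ge t\alpha\,|\,X_{1:N})\le Ce^{-t/C}.
\]
\end{lem}
\begin{proof}
Condition on the features, and write $u=u^{lk}$. It suffices to treat $t\ge128$. Let $\pi_j=\sum_i|u_i|\eta_j(X_i)$, so that $\sum_j\pi_j\le1$.

We use the following consequence of Bennett's inequality \cite[Theorem 2.9]{blm}. A sum of independent centered variables that are bounded by one in absolute value, with total variance at most $v$, has absolute value at least $x$ with probability at most $2\exp(-\frac x2\ln(1+x/v))$.

In the local model, apply this to the variables $mu_i(Q_i(j)-\E Q_i(j))$, with $v=m(b+a\pi_j)$ and $x=mat\alpha$. The probability that class $j$ deviates by at least $t\alpha$ is at most
\begin{equation}\label{eq:bennett}
p_j=2\exp\Big(-\frac{mat\alpha}2\ln\Big(1+\frac{at\alpha}{b+a\pi_j}\Big)\Big).
\end{equation}

\emph{Classes with $a\pi_j>b$.} In this case $a>b$, so $a>1/4$. Using $m\ge\alpha^{-2}$ and $\ln(1+\alpha z)\ge\alpha\ln(1+z)$, we get
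\[
p_j\le2\Big(1+\frac t{2\pi_j}\Big)^{-t/8}\le2\pi_j4^{-t/8}.
\]
The sum over these classes is at most $2\cdot4^{-t/8}$, whatever the value of $K$.

\emph{Classes with $a\pi_j\le b$.} Since $a/(2b)=(e^\epsilon-1)/4$, the logarithm in \eqref{eq:bennett} is at least $\ln(1+\alpha(e^\epsilon-1)/4)$. We claim that
\[
a\ln\big(1+\alpha(e^\epsilon-1)/4\big)\ge\tfrac1{32}\ln(1+\alpha\kappa).
\]
For $\epsilon\ge1$, this follows from $a\ge1/8$, $e^\epsilon-1\ge\kappa$ and $\ln(1+z/4)\ge\frac14\ln(1+z)$. For $\epsilon<1$, it follows from $\ln(1+z)\ge z/2$ on $[0,1]$ and $a(e^\epsilon-1)\ge\kappa/4$. Since $m\alpha\ln(1+\alpha\kappa)\ge\ln K$, we obtain $p_j\le2K^{-t/64}$. The sum over these classes is at most $2\cdot2^{-t/128}$. This proves the local case.

In the central model, the sampling error is covered by the first case, with $a=1$ and $b=0$. Classes with $\pi_j=0$ have no sampling error. For the added noise we use \eqref{eq:tlap}, where $\varsigma=1/m\le\alpha$ and $\varsigma/\epsilon'\le J_0\alpha/\Gamma_K$. If $\Gamma_K=\ln(1+\epsilon/\delta)$, then $|W_{lkj}|\le(1+J_0)\alpha$ for all $j$. Otherwise $\Gamma_K=\ln K$, and
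\[
\Pb\big(\max_j|W_{lkj}|>tJ_0\alpha\big)\le K^{1-t}\le2^{1-t}.\qedhere
\]
\end{proof}

\textbf{Bound of the excess risk.} By \eqref{eq:root}, $\alpha^{-2}\le N\alpha^s\le m\le2N\alpha^s$. Hence $N\le m^{1+s/2}$, and
\begin{equation}\label{eq:logN}
\ell_N\lesssim\sqrt m\le\alpha m.
\end{equation}
Also $\alpha\ge1/N$, so the event $\mathcal E^c$ contributes at most $\alpha^{\gamma+1}$ to the risk. Condition on features in $\mathcal E$.

Let $\operatorname{err}(x)=\eta^*(x)-\eta_{\hat y(x)}(x)\in[0,1]$, and let $\zeta_l=1+\sum_k\xi_{lk}/\alpha$. For $x\in B_l\cap\mathcal X$, Lemma \ref{lem:spanner}(ii) gives
\begin{equation}\label{eq:err}
\operatorname{err}(x)\le2\max_j|\hat\eta_j(x)-\eta_j(x)|\lesssim\alpha\Lambda(x)\zeta_l.
\end{equation}
By Lemma \ref{lem:noise}, $\Pb(\zeta_l\ge t|X_{1:N})\le Ce^{-t/C}$.

Put $\Lambda_1=\Lambda_0$ for $\mathcal F^{sd}$ and $\Lambda_1=1$ for $\mathcal F^{df}$. First consider the region $\{\Lambda\le\Lambda_1\}$. The value $\operatorname{err}(x)$ is either zero or at least $\Delta(x)$. Therefore
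\[
\E[\operatorname{err}(x)|X_{1:N}]\le\E\big[C\alpha\zeta_l\one(C\alpha\zeta_l\ge\Delta(x))\,\big|\,X_{1:N}\big]\lesssim\alpha e^{-\Delta(x)/(C'\alpha)}
\]
for a constant $C'$. By (b), the integral of the right side with respect to $P_X$ is
\[
\alpha\int_0^\infty e^{-z}\,\Pb(\Delta(X)\le C'\alpha z)\,dz\lesssim\alpha^{\gamma+1}.
\]

Now consider the region $\{\Lambda>\Lambda_1\}$. For $\mathcal F^{sd}$ we have $Nh^d=H^dN\alpha^s\ge H^dm/2$. By \eqref{eq:logN} and Lemma \ref{lem:out}(ii), the region does not meet $\mathcal X$ once $H$ is a large enough constant.

For $\mathcal F^{df}$, \eqref{eq:err} gives $\E[\operatorname{err}(x)|X_{1:N}]\lesssim\min\{1,\alpha\Lambda(x)\}$. By Lemma \ref{lem:out}(i) with $\tau=\alpha$ and by \eqref{eq:logN}, the region contributes at most a constant times
\[
\frac{\alpha m+\ell_N}{Nh^d}\lesssim\alpha^{1+s-d/\beta}=\alpha^{\gamma+1}.
\]
Adding the contributions proves both theorems. \hfill$\square$

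\section{Proof of Theorems \ref{thm:regloc} and \ref{thm:regcen}}\label{app:reg}

Recall that $s=d/\beta$ here. Define
\[
n(\alpha)=\alpha^{-2}+\frac{\alpha^{-2q}}\kappa\quad\text{(local)},\qquad n(\alpha)=\alpha^{-2}+\frac{\alpha^{-q}}{\epsilon+\delta}\quad\text{(central)},
\]
and let $\alpha_*$ solve $N\alpha^s=n(\alpha)$. As in Proposition \ref{prop:roots}, $\alpha_*^2$ has the order of the bracket in Theorem \ref{thm:regloc} in the local model, and the order of $\Phi$ in the central model.

\textbf{Lower bounds.} Let $\alpha=c_2(\alpha_*\wedge1)$, and use Design II with $\gamma=0$. This design is allowed in both classes, and it has $\mu=1$ and $w\lesssim\alpha^s$. For independent uniform signs $V_l$, let
\[
\Pb(Y=\pm T|X=x)=\frac12\Big(\pi\pm\tau\sum_{l\le M}V_l\psi_l(x)\Big),\qquad\Pb(Y=0|X=x)=1-\pi.
\]
Here $(T,\pi,\tau)$ is either $(1,1,\alpha)$ or $(\alpha^{1-q},\alpha^q,\alpha^q)$. In both cases $\eta=\alpha\sum_lV_l\psi_l$. Assumption \ref{ass:tail} holds, because $p(q-1)=q$ for $p<\infty$ and $T=1$ for $p=\infty$.

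With $\hat V_l=\sign\hat\eta(X_l')$, the average risk is at least $\alpha^2\sum_lP_X(A_l)\Pb(\hat V_l\ne V_l)$. Apply Lemma \ref{lem:test} with $K_0=2$, where $P_0$ corresponds to $V_l=0$. As in Appendix \ref{app:lb}, $Nw\le Cc_2^sn(\alpha)$.

If the first summand of $n(\alpha)$ is the larger one, take the first triple. Its $\chi^2$ divergence is at most $\alpha^2$, so case (i) applies. Otherwise take the second triple. Case (ii) applies because $\tau\ln(1+\kappa\tau)\le\kappa\alpha^{2q}$. Case (iii) applies because $\Gamma_2/\epsilon\ge\ln2/(\epsilon+\delta)$. In all cases the risk is at least $\alpha^2/10$.

For the extra term in Theorem \ref{thm:regcen}, let $\alpha$ be a small constant and take the first triple. Use Design I with $\mu=1\wedge\frac{\ln2}{80N(\epsilon+\delta)}$. Since $w\le\mu$, case (iii) applies, and the risk is at least $\alpha^2\mu/10$.

\textbf{Estimators.} Put $\alpha=\alpha_*$, and let $H$ and $\Lambda_1$ be as in Appendix \ref{app:ub}. If $H\alpha^{1/\beta}>1$, we output zero, which suffices because $|\eta|\le1$.

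Otherwise we use a set of scales $\mathcal T$. It is $\{\alpha\}$ for $\mathcal F^{sd}$, and $\{\alpha,2\alpha,4\alpha,\dots\}\cap(0,1]$ for $\mathcal F^{df}$. At scale $t$, construct the weights of Section \ref{sec:cls} with side $Ht^{1/\beta}$ and an integer $m_t$ given below. Write $\Lambda^{(t)}$ for the resulting function $\Lambda$. We will release statistics $S_{lk}$ at scale $t$ that satisfy
\begin{equation}\label{eq:mse}
\E\Big[\Big(S_{lk}-\sum_iu_i^{lk}\eta(X_i)\Big)^2\,\Big|\,X_{1:N}\Big]\lesssim t^2.
\end{equation}
Let $\Clip(y,T)$ be the projection of $y$ onto $[-T,T]$. We use two facts. First, $\sum_i(u_i^{lk})^2\le1/m_t$. Second, clipping at a level $T\ge t^{1-q}$ changes the conditional mean by at most $T^{1-p}\le t$ if $p<\infty$, and does not change it if $p=\infty$.

\emph{1) Local model.} Let $T$ be the power of two in $[\alpha^{1-q},2\alpha^{1-q})$, and let $\mathcal G=\{\pm1,\pm2,\pm4,\dots,\pm T\}$. User $i$ rounds $\Clip(Y_i,T)$ at random, without bias, to one of its two neighbors in $\mathcal G$. The result $\tilde Y_i$ satisfies $|\tilde Y_i|\le1\vee2|Y_i|$. The user sends $\tilde Y_i$ once through \eqref{eq:oue} with alphabet $\mathcal G$. This is $\epsilon$-label LDP.

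Let $\bar Z_i=\sum_{g\in\mathcal G}gZ_i(g)$. Then $\E[\bar Z_i|\tilde Y_i]=\tilde Y_i$. A direct calculation gives $\Var(Z_i(g)|\tilde Y_i)=4/\kappa+\one(g=\tilde Y_i)$. Hence
\[
\E[\bar Z_i^2|X_i]=2\E[\tilde Y_i^2|X_i]+\frac4\kappa\sum_{g\in\mathcal G}g^2\lesssim1+\frac{T^2}\kappa\lesssim\alpha^2n(\alpha).
\]
So \eqref{eq:mse} holds with $S_{lk}=\sum_iu_i^{lk}\bar Z_i$ and $m_t=\lceil\alpha^2n(\alpha)/t^2\rceil$.

\emph{2) Central model.} Let $\nu=q+s-2$, and define
\[
\omega_t=\frac{t^{-\nu/2}}{\sum_{t'\in\mathcal T}(t')^{-\nu/2}},\qquad m_t=\Big\lceil t^{-2}+\frac{t^{-q}}{\omega_t(\epsilon+\delta)}\Big\rceil,\qquad\varsigma_t=\frac{2t^{1-q}}{m_t}.
\]
At scale $t$, release
\[
S_{lk}=\sum_iu_i^{lk}\Clip(Y_i,t^{1-q})+W_{lk},\qquad W_{lk}\overset{iid}\sim\TLap\Big(\varsigma_t,\frac{\omega_t\epsilon}{J_0},\frac{\omega_t\delta}{J_0}\Big).
\]
Each sum has sensitivity $\varsigma_t$, and $\sum_t\omega_t=1$. By composition, the whole release is $(\epsilon,\delta)$-label CDP. Use the first bound in \eqref{eq:tlap} if $\epsilon\ge\delta$, and the second if $\epsilon<\delta$. Since $q\le2$, this gives
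\[
(\E W_{lk}^2)^{1/2}\lesssim\varsigma_t+\frac{\varsigma_t}{\omega_t(\epsilon+\delta)}\lesssim t^{3-q}+t\lesssim t.
\]
The sampling variance is at most $1/m_t\le t^2$. So \eqref{eq:mse} holds.

In both models, for a given $x$ take the smallest $t\in\mathcal T$ with $\Lambda^{(t)}(x)\le\Lambda_1$. Predict $\sum_k\lambda_{lk}(x)S_{lk}$ at that scale, where $B_l$ is the cube containing $x$. If there is no such scale, predict zero.

\textbf{Bound of the excess risk.} The selected scale $t$ depends only on the features. By \eqref{eq:mse} and Lemma \ref{lem:spanner}(ii), the conditional mean squared error at $x$ is $O(t^2)$. It is at most one if no scale is selected. The event $\mathcal E^c$ therefore contributes $O(1/N)=O(\alpha^2)$.

For $\mathcal F^{sd}$ we have $m_\alpha=\lceil n(\alpha)\rceil$, and \eqref{eq:logN} holds as before. By Lemma \ref{lem:out}(ii), on $\mathcal E$ the scale $\alpha$ is selected on all of $\mathcal X$. The risk is $O(\alpha^2)$.

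For $\mathcal F^{df}$, a scale $2t$ is selected only if $\Lambda^{(t)}(x)>1$, and the largest scale exceeds $1/2$. By Lemma \ref{lem:out}(i) with $\tau=1$, the conditional risk on $\mathcal E$ is at most a constant times
\[
\alpha^2+\sum_{t\in\mathcal T}t^2P_X(\Lambda^{(t)}>1)\lesssim\alpha^2+\frac1N\sum_{t\in\mathcal T}t^{2-s}(m_t+\ell_N).
\]
Since $\alpha\ge N^{-1/(s+2)}$, we have $|\mathcal T|\lesssim\ell_N$. The terms containing $\ell_N$ thus sum to at most
\[
C\alpha^2\ell_N^2\,\frac{\alpha^{-2}+\alpha^{-s}}N\lesssim\alpha^2.
\]
In the local model, the terms containing $m_t$ sum to at most $C\alpha^{2-s}n(\alpha)/N=C\alpha^2$. This proves Theorem \ref{thm:regloc}.

In the central model, they sum to at most a constant times
\[
\frac{\alpha^{-s}}N+\frac1{N(\epsilon+\delta)}\Big(\sum_{t\in\mathcal T}t^{-\nu/2}\Big)^2.
\]
The first term is at most $\alpha^2$. If $\nu>0$, the second is of order at most $\alpha^{-\nu}/(N(\epsilon+\delta))\le\alpha^2$. If $\nu<0$, it is $O(1/(N(\epsilon+\delta)))$. If $\nu=0$, which means $(2-q)\beta=d$, it is $O(\ell_N^2/(N(\epsilon+\delta)))$. This proves Theorem \ref{thm:regcen}. \hfill$\square$

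\end{document}
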